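\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\widehat{\mathbb P}_n}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Rm}{\widehat R_m}
\newcommand{\Jmn}{\widehat J_{m,n}}

\title{\textbf{Scenario-based Regularization without Slack:\\ Near-Optimal Finite Sample Guarantees from Few Scenarios}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario-based regularized Sample Average Approximation (SBR-SAA) adds to the empirical cost a penalty on the gradients of the loss at $m$ scenarios. Fonseca and Junca proved that its optimal value bounds the out-of-sample cost if the penalty parameter is of order $n^{-1/\max\{d,2\}}$ and a slack of the same order is added. For loss families of Vapnik--Chervonenkis dimension $V$, we choose the scenarios so that a parameter of order $n^{-1/2}$ suffices. If the loss is convex in the uncertainty, we also remove the slack: it is zero on bounded supports, and can be made arbitrarily small at no cost otherwise. This takes about $V\log d$ scenarios, whatever the sample size, and requires neither smoothness nor a transportation inequality. The main device is to evaluate gradients at randomly signed sums of observations. For nonconvex Lipschitz losses, the slack constant shrinks by a factor $\sqrt{V/m}$. Lower bounds show that the parameters, the number of scenarios and the nonconvex slack are optimal up to logarithmic factors.
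\end{abstract}

\section{Introduction}

Many decisions in inventory management, finance and learning are modeled by the stochastic program
\begin{equation}\label{eq:SP}
\min_{x\in\X}J(x),\qquad J(x):=\E_{\xi\sim\PP}[F(x,\xi)],
\end{equation}
in which the distribution $\PP$, supported on $\Xi\subseteq\R^d$, is known only through independent observations $\hat\xi_1,\dots,\hat\xi_n$. Minimizing the sample average $\widehat J_n(x):=\frac1n\sum_iF(x,\hat\xi_i)$ gives an optimistic value. Wasserstein Distributionally Robust Optimization (WDRO) corrects this bias \cite{MEK}, but it is in general NP-hard for two-stage linear programs \cite{HK}. As a substitute, Fonseca and Junca \cite{FJ} introduced the SBR-SAA problem
\begin{equation}\label{eq:SBR}
\Jmn:=\min_{x\in\X}\ \widehat J_n(x)+\varepsilon\Rm(x),\qquad
\Rm(x):=\Big(\sum_{j=1}^mr_j\|\nabla_\xi F(x,\zeta_j)\|^2\Big)^{1/2},
\end{equation}
with scenarios $\zeta_j$ and weights $r_j\ge0$ that sum to one. We call $\varepsilon$ the radius. Their finite sample guarantee says that a solution $\hat x$ satisfies, with high probability,
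\begin{equation}\label{eq:FJ}
J(\hat x)\le\Jmn+\varepsilon\alpha\qquad\text{for }\varepsilon\asymp n^{-1/\max\{d,2\}},
\end{equation}
where $\alpha$ is large enough that $\Rm(x)+\alpha$ dominates the Lipschitz modulus of $F(x,\cdot)$ for all $x$.

The radius in \eqref{eq:FJ} suffers from the curse of dimensionality. Moreover, the slack $\varepsilon\alpha$ can exceed the penalty, so the optimal value alone certifies nothing. If the scenarios are selected from the data, as in the $k$-medoids rule of \cite{FJ}, some slack is unavoidable.

\begin{example}[Motivating example: observed scenarios do not suffice]
Let $\xi$ be uniform on $[0,1]$, $\X=[0,1)$ and $F(x,\xi)=(\xi-x)_+$. If $x$ exceeds every observation, the loss and its gradient vanish on the whole sample. Hence $\Jmn=0<J(\hat x)$ almost surely, for every $\varepsilon$, even when all $n$ observations serve as scenarios.
\end{example}

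Here one extra scenario at $\zeta=1$ would reveal the risk. In high dimension a loss can hide its steep region in exponentially many directions. We therefore ask how many scenarios are needed for the \emph{exact} guarantee $J(\hat x)\le\Jmn$, where they should be placed, and how small the radius can be.

Earlier work on root-$n$ radii does not answer this. The closest results are those of Gao \cite[Corollaries 2 and 3]{Gao}. One penalizes the Lipschitz modulus itself, under the transportation inequality $T_1$. The other penalizes the gradients at all $n$ observations, and assumes Talagrand's inequality $T_2$, Lipschitz gradients and a moment ratio bound. Both leave an additive remainder $\widetilde O(1/n)$. An and Gao \cite{AG} treat piecewise smooth losses, again under transportation inequalities and with a remainder. Exact guarantees are known for linear models \cite{SKM} and, on compact supports under nondegeneracy conditions, for the full WDRO objective \cite{AIM,LM}, which SBR-SAA is meant to avoid. Fang et al.\ \cite{Fang} reach the root-$n$ rate with a different, loss-based ambiguity set. To our knowledge, no previous result gives an exact root-$n$ guarantee for general convex losses from a bounded number of gradients, or a lower bound on that number.

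\subsection*{Contributions}

Let $V$ be the VC dimension of the loss family, $s$ the concentration constant of $\PP$, and $\sigma$ its overall spread. These are defined in Section~\ref{sec:form} and satisfy $s\le\sigma\le4s\sqrt d$. We omit logarithmic factors in this summary.
\begin{enumerate}
\item \textbf{Exact guarantees from few scenarios.} For losses convex in $\xi$, about $V$ scenarios remove the slack at the radius $\sigma\sqrt{V/n}\,(1+\sqrt{dV/n})$. On unbounded supports a remainder may persist, but it can be made arbitrarily small without changing $m$ or $\varepsilon$.
\item \textbf{A trade-off between scenarios and radius.} With $V\le m\le n$ scenarios, the same conclusion holds at the radius $s\sqrt{V/n}\,(1+\sqrt{dV/m})$.
\item \textbf{Nonconvex losses.} For Lipschitz losses, the radius $\sigma\sqrt{V/n}$ suffices and $\alpha$ is replaced by $\alpha\sqrt{V/m}$.
\item \textbf{Lower bounds.} Every term above is necessary in the worst case, and about $V$ scenarios are needed to reach the first radius. Without a complexity assumption, the order $n^{-1/d}$ in \eqref{eq:FJ} cannot be improved for $m\le n$.
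\end{enumerate}

For convex losses, the second result recovers the form of Gao's gradient bound without smoothness or $T_2$, with the remainder absorbed by the regularizer. The two sets of hypotheses are not nested, since \cite{Gao} measures complexity by covering numbers or Rademacher averages. Our results are statistical: we make no claim about the cost of minimizing over $x$, and we do not optimize constants.

Section~\ref{sec:back} collects background. Section~\ref{sec:main} presents the designs and their guarantees, and Section~\ref{sec:app} applies them to the models of \cite{FJ}. The longer proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
The norm is Euclidean, $B_T$ is the closed ball of radius $T$ about the origin, and $[N]=\{1,\dots,N\}$. We write $\Pn$ for the empirical distribution, $\mathbb Qf$ for $\int f\,d\mathbb Q$, $\mu$ for $\E\xi$, and $\xi'$ for an independent copy of $\xi$. The letters $c,C$ denote positive universal constants that may change between occurrences; numbered constants are fixed. As usual, suprema over $\X$ are assumed measurable.

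\section{Background on Finite Sample Guarantees}\label{sec:back}

Let $\gamma_x$ be the Lipschitz modulus of $F(x,\cdot)$. Fonseca and Junca identify the objective in \eqref{eq:SBR} with the largest mean over a Wasserstein ball on $\R$, with center $F(x,\cdot)_\#\Pn$ and radius $\varepsilon\Rm(x)$. From this they derive the theorem that we improve.

\begin{theorem}[\cite{FJ}]\label{thm:FJ}
Suppose that $\E\exp(\|\xi\|^a)<\infty$ for some $a>1$, that $\sup_x\gamma_x<\infty$, that each $F(x,\Xi)$ is an interval unbounded above, and that $\gamma_x\le\Rm(x)+\alpha$ for all $x$ almost surely. There are $K_1,K_2$, depending on $d$ and the tail condition, such that for $n\ge K_2\log(K_1/\beta)$ and $\varepsilon=(K_2\log(K_1/\beta)/n)^{1/\max\{d,2\}}$, the bound $J(\hat x)\le\Jmn+\varepsilon\alpha$ holds with probability at least $1-\beta$.
\end{theorem}

Its proof bounds $W_1(\Pn,\PP)$ in $\R^d$. We rely instead on the theorem of Li, Long and Srinivasan \cite{LLS}, in the form given by Har-Peled and Sharir \cite{HS}.

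\begin{theorem}[\cite{LLS,HS}]\label{thm:LLS}
There is a universal $C_0\ge1$ with the following property. Let $\mathcal A$ be a class of sets of VC dimension at most $V$, where $V\geq 1$, and let $p,\eta,\delta\in(0,\frac12]$. Let $\mathbb Q_N$ be the empirical distribution of $N\ge C_0\eta^{-2}p^{-1}(V\log\frac1p+\log\frac1\delta)$ independent draws from $\mathbb Q$. Then, with probability at least $1-\delta$,
\[
|\mathbb Q_N(A)-\mathbb Q(A)|\le\eta\max\{\mathbb Q(A),p\}\qquad\text{for all }A\in\mathcal A .
\]
\end{theorem}

Throughout, $\beta\in(0,1)$ and $v:=V+\log(16/\beta)$. For an integer $l\ge1$, $p=2^{-l}$ and $\delta=2^{-l}\beta/8$, the sample size condition follows from
\begin{equation}\label{eq:dyadic}
N\ge C_0\eta^{-2}\,l\,2^l\,v .
\end{equation}

\section{Scenario Designs with Exact Guarantees}\label{sec:main}

\subsection{Formulation of the Designs}\label{sec:form}

\begin{assumption}[Lipschitz losses]\label{as:lip}
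Each $F(x,\cdot)$ is defined on $\R^d$ and has a finite Lipschitz modulus $\gamma_x$ there.
\end{assumption}

As in the applications of \cite{FJ}, at a kink we use the subgradient of largest norm. Thus $g_x(\zeta)=\|\nabla_\xi F(x,\zeta)\|$ denotes the largest norm of a Clarke subgradient, which is an ordinary subgradient in the convex case. We also consider the linear aggregation $\Rm^{\rm L}(x):=\sum_jr_jg_x(\zeta_j)$ of \cite{FJ}. For any scenarios, $\Rm^{\rm L}(x)\le\Rm(x)\le\gamma_x$.

\begin{assumption}[Tails]\label{as:tail}
There is $s>0$ such that $\PP(|h-\PP h|\ge t)\le2e^{-t/s}$ for every convex $1$-Lipschitz $h:\R^d\to\R$ and every $t\ge0$.
\end{assumption}

Since $|h(\xi)-\PP h|\le\|\xi\|+\E\|\xi\|$, this is weaker than the tail condition of Theorem~\ref{thm:FJ}. It also follows from $T_1$ or from a Poincar\'e inequality; for the standard Gaussian, $s\le C$ in every dimension. Put
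\[
\sigma:=s+(\E\|\xi-\xi'\|^2)^{1/2}.
\]
Each coordinate has variance at most $4s^2$, so $\sigma\le4s\sqrt d$. If $\Xi$ is bounded, $s$ can be chosen so that $\sigma\le3\operatorname{diam}\Xi$. Taking $h=\|\cdot-\mu\|$ gives
\begin{equation}\label{eq:radial}
\PP\big(\|\xi-\mu\|>\sigma(1+t)\big)\le2e^{-t},\qquad t\ge0 .
\end{equation}

\begin{assumption}[Complexity]\label{as:vc}
The classes of sets $\{F(x,\cdot)>t\}$ and $\{g_x\ge t\}$, indexed by $(x,t)\in\X\times\R$, each have VC dimension at most $V$, where $V\ge1$.
\end{assumption}

This assumption is absent from \cite{FJ}. We show in Section~\ref{sec:lower} that it cannot simply be dropped, and verify it in Section~\ref{sec:app}.

Fix $T>0$. We use four kinds of families, each consisting of $M$ independent and identically distributed scenarios.
\begin{itemize}
\item \emph{Observed:} the points $\hat\xi_1,\dots,\hat\xi_M$.
\item \emph{Stress:} points $4T\omega$, with $\omega$ uniform on $\{-1,1\}^d$.
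\item \emph{Pooled at level $l$:} take $M$ disjoint blocks of $2^l+1$ observations. With independent uniform signs $\omega_i$, a block $(\xi_0,\dots,\xi_{2^l})$ gives the scenario
\begin{equation}\label{eq:pool}
\zeta=\xi_0+\sum_{i=1}^{2^l}\omega_i(\xi_i-\xi_0).
\end{equation}
\item \emph{Interpolated:} a uniform point on the segment $[\hat\xi_{2j-1},\hat\xi_{2j}]$, for each $j\in[M]$.
\end{itemize}
Different families may reuse the same observations, and scenarios may lie outside $\Xi$. Pooling is in the spirit of group testing \cite{Dor}: one gradient reacts to a bad observation anywhere in its block. Interpolated points are familiar from gradient penalties for generative networks \cite{Gul} and from mixup \cite{Zha}.

In the following designs, $C_1$ is a large universal constant, and the weight of a family is divided equally among its members.
\begin{description}
\item[Design A.] Choose $M$ with $C_1v\le M\le n$. The stress family has weight $\frac12\min\{1,dv/M\}$, and the observed family has the rest. Thus $m=2M$.
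\item[Design B.] Let $\ell=\lceil\log_2(4d)\rceil$ and $M=\lceil C_1(v+\log\ell)\rceil$, and assume $n\ge5M$. Let $k$ be the largest integer in $[2,\ell]$ with $(2^k+1)M\le n$. The stress family has weight $\frac12$. The observed family and the pooled families of levels $2,\dots,k$ have weight $\frac1{2k}$ each. Thus $m\le(\ell+1)M$ for every $n$.
\item[Design C.] Choose $M$ with $C_1v\le M\le n/2$, and use only the interpolated family. Thus $m=M$.
\end{description}
The designs depend on $F$ only through $V$ and the choice of $T$. The constants $s$ and $\sigma$ enter only the radius.

\subsection{Relation to the Decision-Dependent Wasserstein Ball}

We will bound the one-sided discrepancy
\[
\Delta(x):=\int_\R\big(\PP(F(x,\cdot)>t)-\Pn(F(x,\cdot)>t)\big)_+\,dt .
\]

\begin{proposition}\label{prop:delta}
The law $F(x,\cdot)_\#\PP$ is stochastically dominated by a member of the $1$-Wasserstein ball of radius $\Delta(x)$ about $F(x,\cdot)_\#\Pn$. Moreover, $J(x)\le\widehat J_n(x)+\Delta(x)$, and for every tail level $\kappa\in(0,1)$,
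\[
\mathrm{CVaR}_{\kappa,\PP}(F(x,\cdot))\le\mathrm{CVaR}_{\kappa,\Pn}(F(x,\cdot))+\Delta(x)/\kappa .
\]
\end{proposition}
\begin{proof}
Let $f=F(x,\cdot)$. On $\R$, $W_1$ is the $L^1$ distance between survival functions, so the law with survival function $\max\{\PP(f>t),\Pn(f>t)\}$ proves the first claim. If $h$ is nondecreasing and $1$-Lipschitz, then $(\PP-\Pn)(h\circ f)=\int h'(t)(\PP-\Pn)(f>t)\,dt\le\Delta(x)$. Take $h(t)=t$, and then $h(t)=(t-\tau)_+$ in the formula $\mathrm{CVaR}_\kappa(f)=\min_\tau\{\tau+\E(f-\tau)_+/\kappa\}$.
\end{proof}

\subsection{Theoretical Guarantees}

\subsubsection{Preliminary Results}

Assumptions~\ref{as:lip}--\ref{as:vc} are in force. For a decision $x$, write $f=F(x,\cdot)$ and $g=g_x$. For $l\ge1$ define
\[
q_l:=\min\{t:\PP(f>t)\le2^{-l}\},\qquad
\theta_l:=\min\{t:\PP(g>t)\le2^{-l-1}\},\qquad
\Gamma_x:=\max_{B_T}g .
\]
Then $q_1$ is a median of $f$, $\PP(f\ge q_l)\ge2^{-l}$ and $\PP(g\ge\theta_l)\ge2^{-l-1}$. The maximum exists because $g$ is upper semicontinuous. Finally, set
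\begin{equation}\label{eq:rem}
\varrho_T(x):=\begin{cases}0,&\text{if }\Xi\subseteq B_T\text{ or }\gamma_x\le2\Gamma_x,\\
2\gamma_x\,\E(\|\xi\|-T)_+,&\text{otherwise.}\end{cases}
\end{equation}

The first lemma bounds $\Delta(x)$ by these population quantities. It is proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:convex}
Let every $F(x,\cdot)$ be convex and let $n\ge C_1v$. With probability at least $1-\beta/2$, for all $x\in\X$ and all integers $k\ge2$,
\[
\Delta(x)\le C\sqrt{\frac vn}\left[\sum_{l=2}^k\frac{\sqrt l\,(q_l-q_1)}{2^{l/2}}+\frac{k^{3/2}s\Gamma_x}{2^{k/2}}
+\theta_1\Big(s+\sigma\sqrt{\frac vn}\log^2\frac nv\Big)\right]+\varrho_T(x).
\]
In addition, $q_l-q_1\le(l+4)s\theta_l$ for every $l\ge1$.
\end{lemma}

An observed scenario reaches the quantile $q_l$ with a probability that may be as small as $2^{-l}$. A pooled scenario detects that quantile with constant probability, at the price of a factor $2^{l/2}$. This is exactly the factor available in Lemma~\ref{lem:convex}. The proof uses the reflection argument behind L\'evy's inequality.

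\begin{lemma}[Pooled scenarios]\label{lem:pool}
If $f$ is convex and $\zeta$ is given by \eqref{eq:pool}, then
\[
\Pr\Big(g(\zeta)\ge\frac{q_l-q_1}{6\sigma2^{l/2}}\Big)\ge\frac1{32}.
\]
\end{lemma}
\begin{proof}
Let $b=2^l$. The events $\{f(\xi_0)\le q_1\}$ and $\{\max_{i\in[b]}f(\xi_i)\ge q_l\}$ are independent, with probabilities at least $\frac12$ and $1-(1-1/b)^b\ge\frac12$. Condition on a block for which both occur, and let $i$ be the first maximizing index.

With probability $\frac12$ we have $\omega_i=1$. In that case $\zeta=\xi_i+Z$, where $Z=\sum_{j\ne i}\omega_j(\xi_j-\xi_0)$ is symmetric. Convexity gives $\max\{f(\xi_i+Z),f(\xi_i-Z)\}\ge f(\xi_i)$, so $f(\zeta)\ge q_l$ with conditional probability at least $\frac12$. Hence, with probability at least $\frac1{16}$,
\[
g(\zeta)\,\|\zeta-\xi_0\|\ge f(\zeta)-f(\xi_0)\ge q_l-q_1 .
\]
Since $\E\|\zeta-\xi_0\|^2=b\,\E\|\xi-\xi'\|^2\le b\sigma^2$, we have $\Pr(\|\zeta-\xi_0\|>6\sigma\sqrt b)\le\frac1{36}$. Finally, $\frac1{16}-\frac1{36}>\frac1{32}$.
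\end{proof}

\begin{lemma}[Stress scenarios]\label{lem:stress}
If $f$ is convex and $\zeta=4T\omega$, then $\Pr\big(g(\zeta)\ge\Gamma_x/(5\sqrt d)\big)\ge\frac3{32}$.
\end{lemma}
\begin{proof}
Choose $y\in B_T$ and $u\in\partial f(y)$ with $\|u\|=\Gamma_x$. The variable $\langle u,\omega\rangle$ is symmetric, with second moment $\Gamma_x^2$ and fourth moment at most $3\Gamma_x^4$. By the Paley--Zygmund inequality, it is at least $\Gamma_x/2$ with probability at least $\frac12\cdot\frac13(\frac34)^2=\frac3{32}$. On this event, monotonicity of $\partial f$ gives
\[
5T\sqrt d\;g(\zeta)\ge g(\zeta)\|\zeta-y\|\ge\langle u,\zeta-y\rangle\ge2T\Gamma_x-T\Gamma_x .\qedhere
\]
\end{proof}

\subsubsection{Finite Sample Guarantees}

\begin{theorem}[Finite sample guarantees]\label{thm:main}
There are universal constants $C_1,C_2$ such that, under Assumptions~\ref{as:lip}--\ref{as:vc}, each of the following holds with probability at least $1-\beta$, simultaneously for all $x\in\X$.
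\begin{enumerate}
\item[(A)] If the losses are convex in $\xi$ and Design A is used, then
\[
\Delta(x)\le\varepsilon\Rm(x)+\varrho_T(x)\quad\text{for}\quad
\varepsilon\ge C_2\,s\sqrt{\frac vn}\Big(1+\sqrt{\frac{dv}M}\Big)\log^2\frac Mv .
\]
\item[(B)] If the losses are convex in $\xi$ and Design B is used, then
\[
\Delta(x)\le\varepsilon\Rm^{\rm L}(x)+\varrho_T(x)\quad\text{for}\quad
\varepsilon\ge C_2\,\sigma\sqrt{\frac vn}\Big(1+\sqrt{\frac{dM}n}\Big)\ell^{3/2}.
\]
\item[(C)] If Design C is used, then, without convexity,
\[
\Delta(x)\le\varepsilon\Big(\Rm(x)+\gamma_x\sqrt{\frac vm}\Big)\quad\text{for}\quad
\varepsilon\ge C_2\,\sigma\sqrt{\frac vn}\,\log^3\frac mv .
\]
\end{enumerate}
In particular, in cases (A) and (B) every solution $\hat x$ of \eqref{eq:SBR} satisfies
\[
J(\hat x)\le\Jmn+\varrho_T(\hat x).
\]
\end{theorem}

The remainder $\varrho_T$ is zero on bounded supports once $B_T\supseteq\Xi$. For the models of Section~\ref{sec:app} it is zero on any support. In general it decays exponentially in $T$, while $m$, $\varepsilon$ and the bound $\Rm(x)\le\gamma_x$ do not depend on $T$. In case (C), if $\alpha$ is as in Theorem~\ref{thm:FJ}, then $\Delta(x)\le2\varepsilon\Rm(x)+\varepsilon\alpha\sqrt{v/m}$.

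\begin{proof}
We prove (A) and (B) here, and (C) in Appendix~\ref{app:C}. Work on the event of Lemma~\ref{lem:convex}. It is combined with the events below by a union bound, so the reuse of observations causes no difficulty.

\emph{Part (A).} Let $R_{\rm o}$ and $R_{\rm s}$ be the root mean squares of $g$ over the observed and stress families. Let $k$ be the largest integer with $4C_0(k+1)2^{k+1}v\le M$. If $C_1$ is large, then $M/v\ge e^4$ and
\begin{equation}\label{eq:k}
4\le k\le C\log\frac Mv,\qquad 2^{-k}\le C\frac vM\log\frac Mv,\qquad
\sqrt{\frac vn}\log^2\frac nv\le\sqrt{\frac vM}\log^2\frac Mv .
\end{equation}
The last inequality holds because $y^{-1/2}\log^2y$ decreases for $y\ge e^4$.

Apply \eqref{eq:dyadic}, with $\eta=\frac12$ and $l=k+1$, to both families. Except with probability $\beta/2$, every set $\{g_x\ge t\}$ of probability $p\ge2^{-k-1}$ under the law of a family contains at least a fraction $p/2$ of that family. Lemma~\ref{lem:stress} then gives $\Gamma_x\le C\sqrt d\,R_{\rm s}$. Also, for $l\le k$, at least a fraction $2^{-l-2}$ of the observed scenarios have $g\ge\theta_l$. With $\theta_0:=0$, it follows that
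\[
R_{\rm o}^2\ge\sum_{l=1}^k(\theta_l^2-\theta_{l-1}^2)2^{-l-2}\ge\sum_{l=1}^k\theta_l^2\,2^{-l-3}.
\]
In particular $\theta_1\le4R_{\rm o}$. By the last claim of Lemma~\ref{lem:convex} and the Cauchy--Schwarz inequality,
\[
\sum_{l=2}^k\sqrt l\,2^{-l/2}(q_l-q_1)\le Cs\sum_{l=2}^kl^{3/2}2^{-l/2}\theta_l\le Csk^2R_{\rm o}.
\]
Put $a=\sqrt{dv/M}$. Lemma~\ref{lem:convex}, \eqref{eq:k} and $\sigma\le4s\sqrt d$ now yield
\[
\Delta(x)\le Cs\sqrt{\frac vn}\,\big[(1+a)R_{\rm o}+aR_{\rm s}\big]\log^2\frac Mv+\varrho_T(x).
\]
The weights of Design A give $R_{\rm o}\le\sqrt2\,\Rm(x)$ and $aR_{\rm s}\le\sqrt2\max\{1,a\}\Rm(x)$. This proves (A).

\emph{Part (B).} Let $k$ be as in Design B. Let $A_{\rm o}$, $A_{\rm s}$ and $A_l$ be the averages of $g$ over the observed, stress and level-$l$ pooled families. Apply Theorem~\ref{thm:LLS} to each of the $k+1$ families, with $p=\frac1{32}$, $\eta=\frac12$ and $\delta=\beta/(2\ell+2)$; this is allowed if $C_1$ is large. Except with probability $\beta/2$, every set $\{g_x\ge t\}$ of probability at least $\frac1{32}$ under the law of a family contains at least $\frac1{64}$ of that family. By the definition of $\theta_1$ and Lemmas~\ref{lem:pool} and~\ref{lem:stress},
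\[
\theta_1\le64A_{\rm o},\qquad q_l-q_1\le384\,\sigma2^{l/2}A_l,\qquad\Gamma_x\le320\sqrt d\,A_{\rm s}.
\]
Since $s\le\sigma$ and $\sqrt{v/n}\log^2(n/v)\le C$, Lemma~\ref{lem:convex} gives
\begin{align*}
\Delta(x)-\varrho_T(x)&\le C\sigma\sqrt{\frac vn}\Big[A_{\rm o}+\sum_{l=2}^k\sqrt l\,A_l+k^{3/2}\sqrt{d2^{-k}}\,A_{\rm s}\Big]\\
&\le C\sigma\sqrt{\frac vn}\;k^{3/2}\big(1+\sqrt{d2^{-k}}\big)\,\Rm^{\rm L}(x).
\end{align*}
If $k=\ell$, then $d2^{-k}\le1$. Otherwise $(2^{k+1}+1)M>n$, so $2^{-k}\le3M/n$. This proves (B).

The final assertion follows from Proposition~\ref{prop:delta} and $\Rm^{\rm L}\le\Rm$.
\end{proof}

\subsubsection{Rates of Convergence}

Exactness is not obtained by inflating the regularizer.

\begin{corollary}\label{cor:rate}
In cases (A) and (B), if $x^*$ solves \eqref{eq:SP}, then with probability at least $1-2\beta$,
\[
J(\hat x)-\varrho_T(\hat x)\le\Jmn\le J(x^*)+C\varepsilon\gamma_{x^*}.
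\]
For Design A we also have
\[
\E\,\Jmn\le\inf_{x\in\X}\Big\{J(x)+\varepsilon\big(\PP g_x^2\big)^{1/2}+\varepsilon\gamma_x\sqrt{dv/M}\Big\}.
\]
\end{corollary}
\begin{proof}
For each fixed $x$, $\Jmn\le\widehat J_n(x)+\varepsilon\Rm(x)$. By Assumption~\ref{as:tail}, Bernstein's inequality and $n\ge v$, we have $\widehat J_n(x^*)\le J(x^*)+Cs\gamma_{x^*}\sqrt{v/n}$ with probability at least $1-\beta$. Together with $\Rm(x^*)\le\gamma_{x^*}$, this proves the first claim. The second follows from Jensen's inequality and $\E\Rm(x)^2\le\PP g_x^2+\gamma_x^2dv/M$.
\end{proof}

Thus, for a fixed problem and confidence level with $\varrho_T=0$, a bounded number of scenarios gives an upper bound on $J(\hat x)$ within $O(n^{-1/2})$ of the true optimum, with no factor of $\log n$.

\subsubsection{Lower Bounds}\label{sec:lower}

We first explain why Assumption~\ref{as:vc} was added. Let $\PP$ be uniform on $[0,1]^d$, and let the losses be all $1$-Lipschitz functions of mean zero, so that $J\equiv0$. Let $\mathcal Z$ consist of the observations and the scenarios. For a small constant $c_d>0$ and $r=c_d(n+m)^{-1/d}$, the $2r$-neighborhood of $\mathcal Z$ has volume at most $\frac12$. The function $f=(\operatorname{dist}(\cdot,\mathcal Z)-r)_+$ vanishes near $\mathcal Z$ and has $\PP f\ge r/2$. The loss $f-\PP f$ therefore shows that $\Jmn\le-r/2$, for all scenarios and every $\varepsilon$.

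Next we show that Theorem~\ref{thm:main} is nearly optimal. A \emph{$V$-problem} has a finite decision set, $1$-Lipschitz losses satisfying Assumption~\ref{as:vc}, and a distribution with bounded support. It is \emph{convex} if the losses are convex in $\xi$. A \emph{rule} chooses $m$ scenarios in $\R^d$ and their weights. Unless stated otherwise, it may be randomized and may depend on the sample, on $F$, and even on $\PP$. Write $G:=J(\hat x)-\Jmn$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal $c,C>0$ such that the following holds. Put $\Lambda=\log(2dmV)$, and suppose that $\min\{d,V\}\ge C\Lambda$ and $n\ge CV$.
\begin{enumerate}
\item[(a)] If $V\le m\le n/C$, there is a convex $V$-problem with $s\le C$ on which every rule has $\Pr(G>0)\ge c$ whenever
\[
\varepsilon\le c\,\Lambda^{-2}\sqrt{V/n}\,\sqrt{dV/m}.
\]
\item[(b)] There is a convex $V$-problem with $\Xi\subseteq B_1$ on which every rule has $\Pr(G>0)\ge c$ whenever
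\[
\varepsilon\le c\sqrt{V/n}\,\Big(1+\min\big\{\sqrt{V/m},\,(d/\Lambda)^{1/4}\big\}\Big).
\]
\item[(c)] For every rule that does not depend on $F$ or $\PP$, there is a convex $V$-problem with $\Xi\subseteq B_1$ on which $\Pr(G>0)\ge c$ whenever
\[
\varepsilon\le c\,\Lambda^{-1/2}\sqrt{V/n}\,\sqrt{dV/n}.
\]
\item[(d)] If $V\le m\le n/C$, there is a $V$-problem with $\Xi\subseteq B_1$ on which, for every rule and every $\varepsilon$,
\[
\Pr\Big(G\ge c\,\Lambda^{-1}\sqrt{V/n}\,\sqrt{V/m}\Big)\ge c .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For a fixed $\beta<c$ and up to logarithms, parts (a) and (b) match the two terms in Theorem~\ref{thm:main}(A), in the worst case over distributions with a given $s$. Parts (b) and (c) match the two terms in (B), in the worst case over distributions with a given $\sigma$. When $d\gg\Lambda$, part (b) also shows that a radius of order $\sigma\sqrt{V/n}$ requires $m\gtrsim V$. Part (d) matches the slack in (C), so exactness fails without convexity.

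\section{Applications}\label{sec:app}

We first verify the hypotheses for piecewise affine losses. These include two-stage linear programs with fixed complete recourse, where the pieces correspond to dual vertices.

\begin{proposition}\label{prop:pw}
Let $\X\subseteq\R^{d_x}$ and $F(x,\xi)=\max_{i\in[N]}\{\langle a_i(x),\xi\rangle+b_i(x)\}$, with $a_i$ and $b_i$ affine. Then Assumption~\ref{as:vc} holds with $V=Cd_x\log(2N)$. If the $a_i$ are constant and $\X$ is bounded, then $\varrho_T\equiv0$ for all large $T$.
\end{proposition}
\begin{proof}
On $r\ge d_x+1$ points, the traces of both classes are determined by the signs of at most $3rN^2$ polynomials of degree at most two in $(x,t)$. These are the differences between pieces at each point, the differences between pieces and $t$, and $\|a_i(x)\|^2-t^2$; only $t\ge0$ matters for $g_x$. By Warren's bound \cite{GJ}, $q\ge j$ such polynomials in $j$ variables have at most $(16eq/j)^j$ sign vectors. Shattering therefore requires $2^r\le(48erN^2/(d_x+1))^{d_x+1}$, which gives $r\le Cd_x\log(2N)$.

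For the second claim, let $a^*$ be a slope of largest norm, which we may assume nonzero. For large $T$, uniformly in $x$, only pieces of slope $a^*$ are active at $Ta^*/\|a^*\|$. Hence $\Gamma_x=\gamma_x$.
\end{proof}

\subsection{Multi-Product Newsvendor Problem}

The newsvendor loss of \cite{FJ} can be written as
\[
F(x,\xi)=\bar c^\top x+\sum_{i=1}^d\max\{h_i(x_i-\xi_i),\,b_i(\xi_i-x_i)\},\qquad 0\le x\le\bar x,\quad 0<h\le b .
\]
For $T\ge\|\bar x\|$ we have $\Gamma_x=g_x(\bar x)=\|b\|=\gamma_x$, so $\varrho_T\equiv0$. On $r$ points, the signs of the differences $x_i-\xi_i$ form at most $(2r+1)^d$ patterns. Each pattern fixes the values of $g_x$ and makes the losses affine in $x$, leaving at most $(r+1)^{d+1}$ traces. Hence $V\le Cd\log(2d)$.

Design B therefore gives $J(\hat x)\le\Jmn$ with $\widetilde O(d)$ scenarios and a radius of order $n^{-1/2}$, for every demand law satisfying Assumption~\ref{as:tail}, discrete laws included. The radius does not depend on the cost parameters.

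\subsection{Mean-Risk Portfolio Optimization}

Let $x=(w,\tau)$, with $w$ in the simplex and $|\tau|\le\bar\tau$, and let
\[
F(x,\xi)=-w^\top\xi+\rho\big(\tau+\kappa^{-1}(-w^\top\xi-\tau)_+\big).
\]
Proposition~\ref{prop:pw} gives $V\le Cd$. For $T\ge\bar\tau\sqrt d$, the steep piece is active at $-\bar\tau\mathbf 1\in B_T$, so again $\varrho_T\equiv0$. Theorem~\ref{thm:main}(B) gives an exact guarantee for both the quadratic and the linear aggregation used in \cite{FJ}.

Design A also shows a gain over Lipschitz regularization. At a decision with $\PP(-w^\top\xi\ge\tau)=\kappa$, the leading penalty in Corollary~\ref{cor:rate} is at most $\varepsilon(1+\rho/\sqrt\kappa)\|w\|$, whereas $\gamma_x=(1+\rho/\kappa)\|w\|$.

\appendix

\section{Proofs of the Upper Bounds}

\subsection{A reduction for Lipschitz losses}

Let $\phi(p)=\sqrt{p\log(e/p)}$ and $\Phi(p)=\min\{p,\,C_3\sqrt{v/n}\,\phi(p)\}$, where $C_3$ is a large universal constant. Both functions are concave and nondecreasing on $[0,1]$ and vanish at $0$. Since $\Phi(p)\le p$, the function $\Phi$ is $1$-Lipschitz.

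\begin{lemma}\label{lem:red}
Let $n\ge C_1v$. With probability at least $1-\beta/2$, the following holds for all $x\in\X$. If $\lambda\ge0$ satisfies
\begin{equation}\label{eq:minor}
f(y)\ge q_1-\lambda(3\sigma+\|y-\mu\|)\qquad\text{for all }y\in\R^d,
\end{equation}
then
\[
\Delta(x)\le\int_{q_1}^\infty\Phi(\PP(f>t))\,dt+C_3\sqrt{\frac vn}\int_{-\infty}^{q_1}\phi(\PP(f\le t))\,dt+C\lambda\sigma\frac vn\log^2\frac nv .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: level sets.} Let $L\ge1$ be the largest integer with $4C_0L2^Lv\le n$. Then
\begin{equation}\label{eq:L}
\frac vn\le2^{-L}\le8C_0(L+1)\frac vn\le C\frac vn\log\frac nv .
\end{equation}
For each $l\le L$, apply \eqref{eq:dyadic} with $\eta=(C_0l2^lv/n)^{1/2}\le\frac12$ to the sets $\{F(x,\cdot)>t\}$ and, separately, to their complements. The total failure probability is at most $\beta/4$.

Let $A$ be a set of either kind with $\PP(A)\le\frac12$. If $\PP(A)\ge2^{-L}$, choose $l\le L$ with $2^{-l-1}<\PP(A)\le2^{-l}$ to obtain
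\begin{equation}\label{eq:dev}
|\Pn(A)-\PP(A)|\le C_3\sqrt{v/n}\,\phi(\PP(A)).
\end{equation}
If $\PP(A)<2^{-L}$, then $\Pn(A)\le2^{1-L}$. In this case also $\PP(A)\le C_3\sqrt{v/n}\,\phi(\PP(A))$, by \eqref{eq:L} and because $p/\log(e/p)$ is increasing. In both cases $\PP(A)-\Pn(A)\le\Phi(\PP(A))$. This bounds the contribution of $t\ge q_1$ to $\Delta(x)$ by the first integral.

For $t<q_1$, the integrand of $\Delta(x)$ equals $(\Pn(f\le t)-\PP(f\le t))_+$, and $\PP(f\le t)<\frac12$. Let $t_0=\min\{t:\PP(f\le t)\ge2^{-L}\}$, so that $t_0\le q_1$. By \eqref{eq:dev}, the contribution of $[t_0,q_1)$ is bounded by the second term.

\emph{Step 2: the far lower tail.} The contribution of $t<t_0$ is at most $\frac1n\sum_i(t_0-f(\hat\xi_i))_+$. By Step 1, at most $j:=\lceil2^{1-L}n\rceil$ terms are nonzero. By \eqref{eq:minor}, each is at most $\lambda\sigma(4+Z_i)$, where $Z_i=(\|\hat\xi_i-\mu\|/\sigma-1)_+$.

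From \eqref{eq:radial}, $\E e^{Z_i/2}\le3$. Chernoff's bound and a union bound over the at most $(en/j)^j$ index sets of size $j$ show that, except with probability $\beta/4$,
\[
\max_{|I|=j}\sum_{i\in I}Z_i\le2j\log(3en/j)+2\log(4/\beta).
\]
By \eqref{eq:L}, $v\le j\le Cv\log(n/v)$. This gives the last term.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convex}}\label{app:red}

We pass from $f$ to a convex minorant with a smaller Lipschitz modulus. This device is due to Bobkov, Nayar and Tetali \cite[Section 6]{BNT}; see also \cite{AS}. If $g\le\theta$ at some point, then
\[
f_\theta(y):=\inf_z\{f(z)+\theta\|y-z\|\}
\]
is finite, convex and $\theta$-Lipschitz. It satisfies $f_\theta\le f$, with equality on $\{g\le\theta\}$ by the subgradient inequality. Multiplying the two tail bounds from Assumption~\ref{as:tail} gives
\begin{equation}\label{eq:two}
\PP(f_\theta\le a)\,\PP(f_\theta\ge b)\le4e^{-(b-a)/(s\theta)}\qquad(a<b),
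\end{equation}
where the right side is read as $0$ if $\theta=0$. We also use
\begin{equation}\label{eq:int}
\int_0^\infty\phi(\min\{p,16e^{-u}\})\,du\le C\phi(p)\log(e/p),\qquad 0<p\le1 .
\end{equation}
To see this, split the integral at $u=\log(16/p)$ and use $\phi(pe^{-y})\le\phi(p)e^{-y/2}\sqrt{1+y}$.

\emph{Quantiles.} We have $\PP(f_{\theta_l}\le q_1)\ge\frac12$ and $\PP(f_{\theta_l}\ge q_l)\ge2^{-l}-2^{-l-1}$. Hence \eqref{eq:two} gives $q_l-q_1\le(l+4)s\theta_l$.

It remains to estimate the terms in Lemma~\ref{lem:red}.

\emph{Below the median.} Since $\PP(f_{\theta_1}\ge q_1)\ge\frac14$ and $f_{\theta_1}\le f$, \eqref{eq:two} gives $\PP(f\le t)\le16e^{-(q_1-t)/(s\theta_1)}$ for $t<q_1$. By \eqref{eq:int},
\[
\int_{-\infty}^{q_1}\phi(\PP(f\le t))\,dt\le Cs\theta_1 .
\]
The points $z$ with $f(z)\ge q_1$, $g(z)\le\theta_1$ and $\|z-\mu\|\le3\sigma$ have probability at least $\frac12-\frac14-\frac19>0$. The subgradient inequality at such a point proves \eqref{eq:minor} with $\lambda=\theta_1$.

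\emph{Between $q_1$ and $q_k$.} On $[q_{l-1},q_l)$ we have $\PP(f>t)\le2^{1-l}$. Therefore
\[
\int_{q_1}^{q_k}\Phi(\PP(f>t))\,dt\le C\sqrt{v/n}\sum_{l=2}^k\sqrt l\,2^{-l/2}(q_l-q_1).
\]

\emph{Above $q_k$.} Let $h=f_{2\Gamma_x}$, which equals $f$ on $B_T$. If $\gamma_x\le2\Gamma_x$, then $h=f$ everywhere. Otherwise $f-h$ is $2\gamma_x$-Lipschitz and vanishes on $B_T$. In all cases $\PP(f-h)\le\varrho_T(x)$. For $t>q_k$, the inequality $h\le f$ and \eqref{eq:two} give
\[
\PP(h>t)\le\min\{2^{-k},\,8e^{-(t-q_1)/(2s\Gamma_x)}\}.
\]
Since $\Phi$ is $1$-Lipschitz, \eqref{eq:int} yields
\[
\int_{q_k}^\infty\Phi(\PP(f>t))\,dt\le\int_{q_k}^\infty\Phi(\PP(h>t))\,dt+\PP(f-h)
\le C\sqrt{\frac vn}\,\frac{k^{3/2}s\Gamma_x}{2^{k/2}}+\varrho_T(x).
\]
Substituting these estimates in Lemma~\ref{lem:red} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}(C)}\label{app:C}

Let $k$ be as in the proof of (A), so that \eqref{eq:k} holds. Let $\nu$ be the law of an interpolated scenario and $\nu_M$ the empirical law of the family. By \eqref{eq:dyadic}, except with probability $\beta/2$, we have $\nu(g_x\ge t)\le2\nu_M(g_x\ge t)+2^{-k}$ for all $x$ and $t$. Integrating against $2t\,dt$ over $[0,\gamma_x]$ gives
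\[
\nu g^2\le K^2:=2\Rm(x)^2+2^{-k}\gamma_x^2 .
\]
We may assume $K>0$, since otherwise $f$ is constant.

Let $Q=\int_0^1g(\xi+u(\xi'-\xi))\,du$. Then $|f(\xi)-f(\xi')|\le Q\|\xi-\xi'\|$. Moreover $\E Q^2\le K^2$ and $Q\le\gamma_x\le2^{k/2}K$. By Markov's inequality and \eqref{eq:radial}, for every $l\ge1$ each of the events
\[
\{Q>2K2^{\min\{l,k\}/2}\},\qquad\{\|\xi-\xi'\|>C\sigma l\}
\]
has probability at most $2^{-l-2}$. As $q_1$ is a median, $\PP(|f-q_1|>u)\le2\Pr(|f(\xi)-f(\xi')|>u)$. Hence $\PP(|f-q_1|>u_l)\le2^{-l}$ for $u_l=C\sigma Kl\,2^{\min\{l,k\}/2}$, and
\[
\int_0^\infty\phi(\PP(|f-q_1|>u))\,du\le\sum_{l\ge1}u_l\,\phi(2^{1-l})\le C\sigma Kk^{5/2}.
\]
There is a point $z$ with $f(z)\ge q_1$ and $\|z-\mu\|\le3\sigma$, so \eqref{eq:minor} holds with $\lambda=\gamma_x$. On the event of Lemma~\ref{lem:red}, using \eqref{eq:k},
\[
\Delta(x)\le C\sigma\sqrt{\frac vn}\Big[Kk^{5/2}+\gamma_x\sqrt{\frac vM}\log^2\frac Mv\Big]
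\le C\sigma\sqrt{\frac vn}\Big(\Rm(x)+\gamma_x\sqrt{\frac vM}\Big)\log^3\frac Mv .
\]
This proves (C).\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Common ingredients}

In each construction, the decisions are sets $S$ of unit vectors, there are at most $2^{V/2}$ decisions, and $F(S,\cdot)=f_S-\PP f_S$. Each class in Assumption~\ref{as:vc} then has at most $2^{V/2}(r+1)$ traces on $r$ points. As $r+1\le2^{r/2}$ for $r\ge6$, and $V\ge5$, the assumption holds. Since $J\equiv0$,
\begin{equation}\label{eq:G}
G=\max_S\big\{(\PP-\Pn)f_S-\varepsilon\Rm(S)\big\}.
\end{equation}
We identify a set of indices with the corresponding set of vectors.

The convex examples hide linear pieces behind a multiple of the norm, an idea familiar from oracle lower bounds for convex bodies \cite{Bri}. For $\eta\in(0,1)$ and $D>0$, let
\begin{equation}\label{eq:fS}
f_S(\xi)=\max\Big\{\eta D,\ \eta\|\xi\|,\ \max_{u\in S}\langle u,\xi\rangle\Big\}.
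\end{equation}
This function is convex and $1$-Lipschitz. On $B_D$ it equals $\eta D+\max_{u\in S}(\langle u,\xi\rangle-\eta D)_+$, where an empty maximum is $0$. Say that $\zeta$ \emph{detects} $u$ if $\zeta\ne0$ and $\langle u,\zeta\rangle\ge\eta\|\zeta\|$. Near a point that detects no member of $S$, the function $f_S$ equals $\eta\max\{D,\|\cdot\|\}$. Thus
\begin{equation}\label{eq:hidden}
\Rm(S)\le\eta\quad\text{if no scenario detects a member of }S .
\end{equation}

Put $\chi=\sqrt{6\Lambda/d}\le\frac12$. If $u$ is uniform on $\{\pm d^{-1/2}\}^d$ and $y\ne0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\Pr(\langle u,y\rangle\ge\chi\|y\|)\le e^{-3\Lambda}.
\end{equation}
By a union bound, there exist $\lfloor e^\Lambda\rfloor$ unit vectors with pairwise inner products below $\chi$. We call such vectors \emph{separated}.

\begin{lemma}\label{lem:anti}
There are universal $c_1,c_2\in(0,\frac12)$ with the following property. Let $\psi_1,\dots,\psi_N\ge0$ be functions, possibly random but independent of the sample. Suppose that, for constants $p\in[\frac1n,\frac12]$ and $\tau>0$,
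\[
\PP(\psi_i>0)=p,\qquad\PP\psi_i^2=\tau^2,\qquad\PP\psi_i^4\le6\tau^4/p .
\]
Put $Y_i=(\PP-\Pn)\psi_i$ and $y=\tau/\sqrt n$. If a random set $H\subseteq[N]$ and a random variable $W\ge0$ satisfy $\E|H|\le c_1N$ and $\E W\le c_1Ny$, then
\[
\Pr\Big(\sum_{i\notin H}(Y_i)_+-W\ge c_2Ny\Big)\ge c_2 .
\]
\end{lemma}
\begin{proof}
We have $\E Y_i=0$. Since $(\PP\psi_i)^2\le p\tau^2$, we also have $y^2/2\le\E Y_i^2\le y^2$. Next, $\E Y_i^4\le3y^4+96\tau^4/(pn^3)\le100y^4$. H\"older's inequality gives $\E|Y_i|\ge(\E Y_i^2)^{3/2}/(\E Y_i^4)^{1/2}\ge y/30$, so $\E(Y_i)_+\ge y/60$. By the Cauchy--Schwarz inequality, $\E\sum_{i\in H}|Y_i|\le\sqrt{c_1}Ny$.

Choose $c_1$ with $\sqrt{c_1}+c_1\le\frac1{120}$. The variable $X=(\sum_{i\notin H}(Y_i)_+-W)_+$ then satisfies $\E X\ge Ny/120$ and $\E X^2\le N^2y^2$. The Paley--Zygmund inequality finishes the proof.
\end{proof}

Whenever we apply this lemma, we use $S=\{i\notin H:Y_i>0\}$ in \eqref{eq:G}.

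\subsection{Proof of (a)}

\emph{Step 1: the distribution.} Let $\PP$ be uniform on the sphere of radius $D=\sqrt d$. By concentration on the sphere \cite{BLM}, $s\le C$. Put $p=c_3/m$, where $c_3=(c_1/5)^2$. Then $p\ge1/n$ if the constant $C$ in the theorem is large. For a unit vector $u$, define $a>0$ by $\PP(\langle u,\xi\rangle\ge a)=p$, and set $\eta=a/\sqrt d$ and $A=a+1$. The spherical cap bound $p\le e^{-a^2/2}$ gives $A^2\le C\Lambda$. By the assumption on $d$, we may therefore suppose that $A^2\le d/2$.

The variable $\langle u,\xi\rangle$ has density $\varphi(z)\propto(1-z^2/d)^{(d-3)/2}$. This density is log-concave, decreases for $z\ge0$, and satisfies $(\log\varphi)'(z)\ge-2z$ on $[0,A]$. Integrating over $[a,a+1/A]$ gives $p\ge e^{-2}\varphi(a)/A$.

Let $X$ have the law of $\langle u,\xi\rangle-a$ conditioned on being positive. Its density is at most $e^2A$, so $\E X^2\ge c/A^2$. A nonnegative variable with a log-concave density satisfies $\E X^4\le6(\E X^2)^2$ \cite{KPB}. Hence $(\langle u,\cdot\rangle-a)_+$ satisfies the hypotheses of Lemma~\ref{lem:anti}, with a value $\tau\ge c\sqrt p/A$ that does not depend on $u$.

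\emph{Step 2: the losses.} The unit vectors detected by a given $\zeta\ne0$ form a cap of normalized measure $p$, and caps have VC dimension at most $d+1$. By Theorem~\ref{thm:LLS}, there is a set $U$ of at most $Cdp^{-1}\log(1/p)$ unit vectors such that every $\zeta$ detects at most $2p|U|$ of them. Put $N=\lfloor V/(2\log_2(|U|+1))\rfloor$, so that $cV/\Lambda\le N\le m$. The decisions are the subsets of $U$ with at most $N$ elements, with losses given by \eqref{eq:fS}. The problem is now fixed.

\emph{Step 3: a violating decision.} Draw $u_1,\dots,u_N$ independently and uniformly from $U$, independently of the sample and the scenarios. Let $\psi_i=(\langle u_i,\cdot\rangle-a)_+$, and let $H$ be the set of $i$ such that some scenario detects $u_i$. Then $\E|H|\le2mpN\le c_1N$.

For $S\subseteq[N]$ put $b_S=\sum_{i\in S}\psi_i-\max_{i\in S}\psi_i$. We have
\[
0\le b_S\le\bar b:=\sum_i\psi_i\,\mathbf 1\{\psi_j>0\text{ for some }j\ne i\}.
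\]
For a fixed $\xi$ on the sphere, the variables $\psi_i(\xi)$ are independent and identically distributed, and each is positive with probability at most $2p$. Therefore
\[
\E_u\bar b^2\le2N^2p\,\E_u\psi_1^2+N^2(\E_u\psi_1)^2\le4N^2p\,\E_u\psi_1^2 ,
\]
and so $\E\,\PP\bar b^2\le4N^2p\tau^2$. Let $W=\max_{S\subseteq[N]}(\PP-\Pn)b_S\ge0$. Conditionally on the $u_i$, apply symmetrization and the maximal inequality for $2^N$ Rademacher sums \cite{BLM}. Since $Np\le c_3$, this gives
\[
\E W\le2\sqrt{\frac{2N\log2}n}\,\big(\E\,\PP\bar b^2\big)^{1/2}\le5\sqrt{Np}\,\frac{N\tau}{\sqrt n}\le c_1\frac{N\tau}{\sqrt n}.
\]
By Lemma~\ref{lem:anti}, with probability at least $c_2$,
\[
(\PP-\Pn)f_S\ge\sum_{i\notin H}(Y_i)_+-W\ge\frac{cN}{A\sqrt{nm}} .
\]
By \eqref{eq:hidden}, $\Rm(S)\le A/\sqrt d$. Thus $G>0$ if $\varepsilon<cN\sqrt d/(A^2\sqrt{nm})$. Since $N\ge cV/\Lambda$ and $A^2\le C\Lambda$, this proves (a).\qed

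\subsection{Proof of (b)}

Let $N=\lfloor V/2\rfloor$, and let $\PP$ be uniform on separated vectors $u_1,\dots,u_N$. Use \eqref{eq:fS} for all their subsets, with $D=1$ and $\eta\in[\chi,\frac12]$. On the support, $f_S=\eta+\sum_{i\in S}\psi_i$, where $\psi_i=(1-\eta)\mathbf 1_{\{u_i\}}$. Lemma~\ref{lem:anti} applies with $p=1/N$, $\tau\ge1/(2\sqrt N)$ and $W=0$. For any admissible $H$, it gives $(\PP-\Pn)f_S\ge c\sqrt{V/n}$ with probability at least $c_2$.

Let $\eta_0^2=\max\{2\chi,\,2m/(c_1N)\}$. If $\eta_0>\frac12$, take $\eta=\frac12$ and $H=\emptyset$, and use $\Rm(S)\le1$.

Otherwise take $\eta=\eta_0$. If one point detects all $u_i$ with $i\in I$, then
\[
\eta^2|I|^2\le\Big\|\sum_{i\in I}u_i\Big\|^2\le|I|+\chi|I|^2,
\]
so $|I|\le2/\eta^2$. The set $H$ of indices detected by the scenarios therefore has $|H|\le2m/\eta^2\le c_1N$, and $\Rm(S)\le\eta_0$ by \eqref{eq:hidden}.

In both cases, $G>0$ with probability at least $c_2$ whenever $\varepsilon\le c\sqrt{V/n}\max\{1,1/\eta_0\}$. This proves (b).\qed

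\subsection{Proof of (c)}

Let $N=\lfloor V/2\rfloor$, and draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let
\[
\PP=\Big(1-\frac Nn\Big)\delta_0+\frac1n\sum_{i=1}^N\delta_{u_i},
\]
and use \eqref{eq:fS} for all subsets, with $D=1$ and $\eta=\chi$. Generate the sample by drawing labels in $\{0,\dots,N\}$ independently of the $u_i$.

Let $S$ consist of the labels $i\ge1$ that do not occur in the sample and for which no observation or scenario detects $u_i$. A label is absent with probability $(1-1/n)^n\ge\frac14$. The rule sees only the sample, so given the labels, the observations and the scenarios, the vector of an absent label is still uniform. By \eqref{eq:hoef}, it is detected with probability at most $(m+N)e^{-3\Lambda}\le\frac12$. Hence $\E|S|\ge N/8$, and $\Pr(|S|\ge N/16)\ge\frac1{16}$. By averaging, we can fix $u_1,\dots,u_N$ so that the last bound still holds.

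On this event, $\Pn f_S=\chi$, $\PP f_S\ge\chi+(1-\chi)|S|/n\ge\chi+N/(32n)$ and $\Rm(S)\le\chi$. Thus $G>0$ if $\varepsilon<N/(32n\chi)$, which proves (c).\qed

\subsection{Proof of (d)}

Let $U$ be a set of $N'=\lceil m/c_1\rceil$ separated vectors. Our assumptions ensure that $N'\le\min\{n,e^\Lambda\}$. Let $\PP$ be uniform on $U$, and put $N=\lfloor V/(2\log_2(N'+1))\rfloor$, so that $cV/\Lambda\le N\le N'$. For $S\subseteq U$ with $|S|\le N$, define
\[
f_S(\xi)=\sum_{u\in S}\big(\tfrac13-\|\xi-u\|\big)_+ .
\]
The points of $U$ are at distance at least $1$ from each other. The closed balls of radius $\frac13$ about them are therefore disjoint, and $f_S$ is $1$-Lipschitz.

Draw $u_1,\dots,u_N$ from $U$ without replacement, independently of the sample and the scenarios. Let $\psi_i=(\frac13-\|\cdot-u_i\|)_+$, and let $H$ be the set of indices whose closed ball contains a scenario. Then $\E|H|\le Nm/N'\le c_1N$. Apply Lemma~\ref{lem:anti} with $p=1/N'$, $\tau=1/(3\sqrt{N'})$ and $W=0$. With probability at least $c_2$,
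\[
(\PP-\Pn)f_S\ge\frac{cN}{\sqrt{nm}}\qquad\text{and}\qquad\Rm(S)=0 .
\]
By \eqref{eq:G}, this proves (d).\qed

\end{document}
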